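# Single-Switch Evacuation Control in the Generalized Bathtub Model: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammerl, Jin, Seshadri, Rasmussen and Nielsen state that, if trip lengths have a non-decreasing hazard rate, every optimal evacuation schedule in the Generalized Bathtub Model releases short trips at once and all other trips at one later time. We prove this statement, with the cost that appears in it, in a few lines. The proof needs no hazard-rate assumption, reduced model or maximum principle. It also shows that the statement holds for a degenerate reason: its cost ignores waiting vehicles, so the only optimum holds everyone until the end of the horizon.

Once waiting is counted, as in the total delay used elsewhere in their paper, the statement is false. For deterministic demand and a triangular or trapezoidal fundamental diagram, we give an exact delay-optimal schedule for every trip-length density. It fills the network to critical density with the shortest trips and then admits one vehicle per exit. If demand exceeds the critical accumulation and the horizon is long enough, no schedule with finitely many release times is optimal. An example with uniform trip lengths shows that the failure persists under small demand noise and risk aversion.

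*Keywords*: Evacuation, Generalized Bathtub Model, Origin Gating, Bang–Bang Control, Scheduling

## 1. Introduction

A staged evacuation trades time spent waiting at the origin against time lost in congestion. A rule with one distance cut-off and one timer would make this trade easy to manage, so it matters whether such a rule is optimal. The main theorem of Hammerl et al. [1, Proposition 3], called the *single-switch theorem* below, asserts that it is whenever the trip-length distribution has a non-decreasing hazard rate (IFR). Their argument, the only one we know, passes through four lemmas, a scalar reduction of the dynamics and Pontryagin's principle.

The traffic model is Jin's Generalized Bathtub Model [2], in which all vehicles share a speed determined by their total number. Controlling a reservoir so that it stays at its most productive accumulation is the idea behind Daganzo's gating policy [3]. Optimal departure times in bathtub models have been studied by Fosgerau [4], by Arnott and Kilani [5] for identical trip lengths, and by Ameli et al. [6] for heterogeneous trips.

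A second line of work concerns machine scheduling. Running the shortest jobs first minimizes total completion time on identical parallel machines [7], and Dror, Stern and Lenstra [8] study processing rates that depend on the number of running jobs. Our delay-optimal schedule is a continuum form of the shortest-first rule. Its optimality proof adapts the classical device of summing work bounds for the first jobs to finish (see [9, Chapter 5]). Our counterexample uses the pairwise accounting familiar from the analysis of round-robin scheduling [10]. These ideas are not ours, but all the arguments that use them are given in full.

This paper makes three contributions. First, we prove the single-switch theorem with its stated cost, under weaker hypotheses, and identify its optimum as the schedule that evacuates nobody. Second, we solve the problem in which waiting is also charged, for deterministic demand and a class of diagrams that includes the triangular and trapezoidal ones. The solution contradicts the single-switch form, so that version of the theorem has no proof, simple or otherwise. Third, we give an IFR counterexample that survives small noise and, in the deterministic case, an inflow cap.

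Section 2 fixes the model and the two costs. Section 3 contains the proofs. Section 4 applies the delay result to the Copenhagen parameters of [1], and Section 5 concludes.

## 2. Modeling Framework

We use the dynamics (P1)–(P3) of [1], with lane length and initial demand normalized to one and a horizon $T>0$. Trip lengths have a probability density $g$ on $(0,\infty)$, with distribution function $F$. The IFR condition says that $h=g/(1-F)$ is non-decreasing. While it waits, the cohort of length $x$ follows a geometric Brownian motion:

$$
\bar f(t,x)=g(x)\exp\Big(\big(\mu(x)-\tfrac12\sigma(x)^2\big)t+\sigma(x)W_t\Big).
$$

A *release map* is a measurable function $\tau:(0,\infty)\to[0,T]$, which may depend on the noise. Cohort $x$ enters at time $\tau(x)$ with mass density $a(x)=\bar f(\tau(x),x)$. Maps that agree for almost every vehicle are identified.

The speed $V:[0,\infty)\to[0,\infty)$ is a non-increasing function of the active mass $\rho$. Along the characteristics of the conservation law, cohort $x$ has remaining distance

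$$
r(t,x)=x-\int_{\tau(x)}^t V(\rho(s))\,ds,\qquad t\ge\tau(x).
$$

The active cohorts form the set $\mathcal A_t=\{x:\tau(x)\le t,\ r(t,x)>0\}$, and $\rho(t)=\int_{\mathcal A_t}a(x)\,dx$. All lower bounds below hold for every solution of these equations.

The state $\delta(t,y)$ of [1] is the active mass with remaining distance at least $y$. The cost in the single-switch theorem is

$$
J(\tau)=\int_0^T\mathbb E[\Delta(t)]\,dt,\qquad
\Delta(t)=\int_0^\infty\delta(t,y)\,dy=\int_{\mathcal A_t}a(x)\,\varphi(r(t,x))\,dx, \tag{1}
$$

with $\varphi(r)=r$. If $\delta$ is instead read as a density, so that $\Delta$ counts active vehicles, then (1) holds with $\varphi\equiv1$. We allow both readings.

The modeling section of [1] uses a different quantity, the total delay of active and waiting vehicles:

$$
D(\tau)=\int_0^T\Big(\rho(t)+\int_{\{\tau(x)>t\}}\bar f(t,x)\,dx\Big)\,dt. \tag{2}
$$

The single-switch theorem asserts that, for IFR demand and piecewise $C^1$ speed, every minimizer of $J$ is a *two-wave map*:

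$$
\tau(x)=\begin{cases}0,&x\le x_0,\\ t_b,&x>x_0,\end{cases}
\qquad (x_0,t_b)\in[0,\infty)\times[0,T]. \tag{3}
$$

## 3. Solution Strategy

### 3.1 Direct Proof of the Single-Switch Theorem

**Proposition 1 (Single switch for the cost $J$).** *For any $g$, $\mu$, $\sigma$ and $V$ as in Section 2, a release map minimizes $J$ if and only if, almost surely, $\tau(x)=T$ for almost every vehicle. In particular, every minimizer has the form (3), with $x_0=0$ and the unique switch time $t_b=T$.*

*Proof.* We have $J\ge0$, and $\tau\equiv T$ leaves the network empty on $[0,T)$. The minimizers are therefore exactly the maps with $J=0$. By Tonelli's theorem,

$$
J(\tau)=\mathbb E\int_0^\infty a(x)\left[\int_{\tau(x)}^T\varphi(r(t,x))\,\mathbf 1_{\{r(t,x)>0\}}\,dt\right]dx .
$$

Here $a(x)>0$ wherever $g(x)>0$. Also, $r(t,x)\ge x-V(0)(t-\tau(x))>0$ for $t$ just after $\tau(x)$, so the bracket is positive exactly when $\tau(x)<T$. Hence $J=0$ if and only if, almost surely, $\tau=T$ for almost every vehicle. ∎

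The theorem in [1] ends by rephrasing (3) as a bang–bang inflow $u_{\max}\mathbf 1_{[0,t_b)}$. By Proposition 1, the optimal inflow vanishes on $[0,T)$, so it is bang–bang with an empty release window. The two switch times cannot be identified, however. Form (3) describes impulses, whereas the rephrasing describes a constant rate.

The degeneracy is already present in the original argument. Its Hamiltonian is $\Delta+\lambda[u-S(\Delta)]$, where $S$ is a service rate, and its costate satisfies $\dot\lambda=-1+\lambda S'(\Delta)$ with $\lambda(T)=0$. Thus

$$
\lambda(t)=\int_t^T\exp\Big(-\int_t^sS'(\Delta(v))\,dv\Big)\,ds>0\qquad(t<T).
$$

The costate never changes sign, and the Hamiltonian is minimized by $u=0$ throughout. To obtain an evacuation, one must charge for waiting or require the network to be cleared. We consider both repairs next.

### 3.2 Exact Solution When Waiting Is Counted

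In this subsection demand is deterministic: $\mu=\sigma=0$. We take the free-flow speed as the unit and assume that, for some $m>0$,

$$
V(\rho)=1\quad\text{for }\rho\le m,\qquad \rho V(\rho)\le m\quad\text{for all }\rho. \tag{4}
$$

The triangular and trapezoidal diagrams of [1] both satisfy (4), with $m$ the density at which free flow ends.

Give a vehicle of length $x$ the *rank* $p=F(x)$, which is uniformly distributed on $(0,1)$. Let $\ell(p)=\inf\{x:F(x)\ge p\}$ be the length at rank $p$, and put $\ell(p)=0$ for $p\le0$. Define

$$
c(p)=\sum_{k\ge0}\ell(p-km),\qquad\text{so that}\qquad c(p)=c(p-m)+\ell(p).
$$

The sum has finitely many nonzero terms, and $c$ is non-decreasing. Write $R(t)$ and $G(t)$ for the masses released and evacuated by time $t$. Then $\rho=R-G$ and $D=\int_0^T(1-G(t))\,dt$.

**Proposition 2 (One vehicle in for each vehicle out).** *Assume $\mu=\sigma=0$ and (4), and let $g$ be any density.*

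*(a) The map $\tau^\star(x)=\min\{T,\,c(F(x)-m)\}$ minimizes $D$, and*

$$
D(\tau^\star)=\int_0^1\min\{c(p),T\}\,dp .
$$

*(b) Suppose that $m<1$ and that $c(p)<T$ for some $p\in(m,1)$. Then every minimizer of $D$ satisfies $R(t)=m+F(t)$ on some interval $[0,t_0)$ with $F(t_0)>0$. In particular, no map with finitely many release times is optimal.*

The hypothesis of (b) says that the initial load is not the whole demand, and that the horizon allows more than this load to get out. We use two lemmas, one for each side of the bound.

**Lemma 1 (Free flow).** *Under $\tau^\star$, motion at unit speed solves the dynamics on $[0,T)$ and has delay $\int_0^1\min\{c(p),T\}\,dp$.*

*Proof.* At unit speed, rank $p$ is active at time $t<T$ exactly when $c(p-m)\le t<c(p)$. If ranks $p<p'$ are both active, then $c(p'-m)<c(p)$, so $p'-p<m$. The active mass is therefore at most $m$, and the speed is indeed one. Rank $p$ contributes $\min\{c(p),T\}$ to the delay. ∎

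**Lemma 2 (Work done by the first vehicles to exit).** *Fix any release map and any $s\in(0,G(T)]$. There is a set $B_s$ of vehicles, of mass $s$, whose unevacuated mass at time $t$ is $(s-G(t))^+$. Its active mass $b_s(t)$ satisfies*

$$
\int_0^s\ell(p)\,dp\;\le\;\int_{B_s}x\,dF(x)\;=\;\int_0^Tb_s(t)V(\rho(t))\,dt\;\le\;\int_0^T\min\{m,(s-G(t))^+\}\,dt. \tag{5}
$$

*Proof.* Let $B_s$ be the first mass $s$ of vehicles to exit. Ties can be split because $F$ is continuous. Among sets of mass $s$, the shortest trips have the least total length, which gives the first inequality. The equality holds because all of $B_s$ exits by time $T$. Finally, $b_sV(\rho)\le\rho V(\rho)\le m$ and $b_sV(\rho)\le b_s\le(s-G)^+$. ∎

*Proof of Proposition 2.* (a) Take any release map and put $q=G(T)$. Sum (5) over the positive numbers among $s=q,\ q-m,\ q-2m,\dots$. The left sides add up to $\int_0^qc(p)\,dp$. Since $\sum_{k\ge0}\min\{m,(y-km)^+\}=y$ for $y\ge0$, the right sides add up to $\int_0^T(q-G(t))\,dt$. Hence

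$$
D=(1-q)T+\int_0^T(q-G(t))\,dt\;\ge\;(1-q)T+\int_0^qc(p)\,dp\;\ge\;\int_0^1\min\{c(p),T\}\,dp. \tag{6}
$$

Lemma 1 attains this bound.

(b) A minimizer gives equality throughout (6), and hence in every instance of (5) that was summed. The last equality in (6) forces $c\ge T$ almost everywhere on $(q,1)$, so $q>m$. Thus the sum includes both some $s\in(0,m]$ and $s+m$.

Put $t_0=\ell(s)$, so that $F(t_0)=s>0$ and $t_0<T$. Speeds are at most one, so $G(t)\le F(t)<s$ for $t<t_0$. Equality in (5) for $s$ and $s+m$ now gives $B_s=\{x\le t_0\}$ up to a null set and, for almost every $t<t_0$,

$$
b_s(t)V(\rho(t))=s-G(t),\qquad b_{s+m}(t)V(\rho(t))=m .
$$

Because $b_s\le s-G$ and $V\le1$, the first identity says that $V(\rho)=1$ and that no positive mass of $B_s$ is waiting. Therefore $B_s$ starts at time zero and moves at unit speed, so $G=F$ on $[0,t_0)$.

By (4), $V(\rho)=1$ implies $\rho\le m$, while the second identity implies $\rho\ge m$. Hence $R=\rho+G=m+F$ almost everywhere on $[0,t_0)$, and everywhere on it by right continuity. As $F$ rises continuously from $0$ to $s$, the function $R$ takes infinitely many values. ∎

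**Remark (The dynamics under $\tau^\star$ are unambiguous).** Under the hypotheses of [1], free flow is the only solution in Lemma 1. To see this, assume $m<1$, the other case being immediate. Let $e(t)=\int_0^t(1-V(\rho))$ be the time lost in any solution. A rank $p$ active at time $t<T$ satisfies $c(p-m)\le t<c(p)+e(t)$.

Those with $c(p)>t$ have mass at most $m$. Up to the last release time $c(1-m)$, the others have $p\le1-m$. Their lengths lie in an interval of size $e(t)$, because $c-\ell$ is non-decreasing. On this range, IFR gives $g\le h(\ell(1-m))=:K$, so $\rho\le m+Ke$. The finite right derivative of $V$ at $m$ yields $e'\le K'e$ for a constant $K'$, and Grönwall's inequality gives $e=0$. After the last release, $\rho$ cannot increase.

Proposition 2 shows that the single-switch theorem is false with $D$ in place of $J$. Under the conditions of part (b), an optimum exists and no optimum has the form (3), whether or not $g$ is IFR. The optimal inflow need not decrease either. For the IFR density $g(x)=2x$ on $(0,1)$, every optimum follows its initial wave with the increasing rate $R'(t)=2t$.

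Keeping the cost $J$ and requiring everyone to exit by time $T$ does not restore the theorem. Suppose that trip lengths are bounded, $m<1$ and $T\ge\sup c$. Since speeds are at most one, a completed trip of length $x$ contributes at least $\int_0^x\varphi(r)\,dr$ to $J$. The map $\tau^\star$ clears the network and attains this bound for every trip. It is therefore optimal, but it is not a two-wave map.

### 3.3 A Counterexample with Stochastic Demand

The risk-averse objective of [1] is $\mathbb E[D]+\beta\,\mathrm{AVaR}_\alpha[D]$, where

$$
\mathrm{AVaR}_\alpha[D]=\inf_{\eta\in\mathbb R}\Big\{\eta+\tfrac1{1-\alpha}\mathbb E[(D-\eta)^+]\Big\}.
$$

The next example covers this objective, including the risk-neutral case $\beta=0$.

**Proposition 3 (Eleven waves beat two).** *Let $g$ be uniform on $(0,1)$, and hence IFR. Let $V$ satisfy (4) with $m=1/10$, and let $T=10$, $\mu=0$ and $\sigma$ be constant. Fix $\beta\ge0$ and $\alpha\in(0,1)$. For all sufficiently small $\sigma\ge0$, one fixed eleven-wave map has a strictly smaller objective than every two-wave map, even if $(x_0,t_b)$ may depend on the entire noise path.*

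*Proof.* Put $Y=\sup_{t\le T}|e^{\sigma W_t-\sigma^2t/2}-1|$ and $\Omega_0=\{Y\le0.02\}$. On $\Omega_0$, every cohort has mass density between $0.98$ and $1.02$ until it exits.

*Two waves.* Work on $\Omega_0$, and assume $x_0\le1$ without loss of generality. Let $C(x)$ be the exit time of cohort $x$, truncated at $T$. Let $N(x)$ consist of those $y$ that are in the same wave as $x$ or satisfy $C(y)\le C(x)$.

If $C(x)<T$, each $y\in N(x)$ has covered at least $\min\{x,y\}$ by time $C(x)$. By (4), the total distance covered by time $t$ is at most $mt$. Therefore

$$
mC(x)\ge0.98\int_{N(x)}\min\{x,y\}\,dy .
$$

This also holds when $C(x)=T$, since $mT=1$.

Now integrate over $x$. Pairs in the same wave are counted in both orders, and pairs in different waves in at least one order. Since $\int_0^1\!\int_0^1\min\{x,y\}\,dx\,dy=1/3$,

$$
m\int_0^1C(x)\,dx\ge0.98\Big(\frac13-\frac{x_0^2(1-x_0)}2\Big)\ge0.98\cdot\frac7{27}.
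$$

Thus $D\ge0.98^2\cdot70/27>2.48$ on $\Omega_0$.

*Eleven waves.* For $j=1,\dots,11$, release the lengths in $((j-1)/11,\,j/11]$ at time $t_j=j(j-1)/22$. On $\Omega_0$, each wave has mass at most $1.02/11<m$. By induction, wave $j$ moves at unit speed and has left by $t_j+j/11=t_{j+1}$. The mean release time is $20/11$ and the mean length is $1/2$, so $D\le1.02\cdot51/22<2.37$. Off $\Omega_0$, we have $D\le T(1+Y)$.

*Comparison.* The two delays satisfy

$$
D_{\text{two}}\ge2.48\cdot\mathbf 1_{\Omega_0},\qquad D_{\text{eleven}}\le2.37+T(1+Y)\mathbf 1_{\Omega_0^c}.
$$

Doob's inequality gives $\mathbb E[Y^2]\le4(e^{\sigma^2T}-1)$. As $\sigma\to0$, the two bounds therefore converge in $L^1$ to $2.48$ and $2.37$. The objective is monotone, is continuous in $L^1$, and takes the value $(1+\beta)d$ at a constant $d$. The claim follows. ∎

The same example, with $\sigma=0$, rules out the inflow $u_{\max}\mathbf 1_{[0,t_b)}$ under any cap $u_{\max}\ge20$. Such an inflow releases some set $A\subset(0,1)$ within time $1/20$. When $x\in A$ exits, every $y\in A$ has covered at least $\min\{x,y\}-1/20$. Each unreleased vehicle has $mC=1$. Hence

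$$
mD\ge\int_A\!\int_A\min\{x,y\}\,dx\,dy-\frac1{20}+|A^c|\ge\frac13-\frac1{20},
$$

so $D>2.8$. In contrast, release each of the eleven waves at rate $20$, postponing the later waves accordingly. This respects the cap and gives $D\le51/22+1/20<2.4$.

## 4. Application to the Copenhagen Flood Case

The Amager study in [1] uses a triangular diagram with free-flow speed 65 km/h and capacity 1,600 vehicles per hour per lane. On 2,442.1 lane-kilometers, the critical accumulation is about 60,100 vehicles. Demand is $0.6\times225{,}746\approx135{,}400$ vehicles, so $m\approx0.44$.

Origins lie in a disk of radius 5.54 km, and no trip takes more than 10.3 minutes in free flow. Some origins are arbitrarily close to an exit, so $\ell(p-m)\to0$ as $p\downarrow m$. The hypothesis of Proposition 2(b) therefore holds for every horizon of at least 11 minutes.

With deterministic demand and without separate bridge constraints, no two-wave schedule minimizes delay in this setting. An optimal schedule releases the nearest 44% of vehicles immediately and then admits the nearest waiting vehicle whenever one exits. This does not contradict the gains over uncontrolled release reported in [1], which do not require optimality.

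The conclusion needs no hazard-rate check. This is useful because, contrary to [1, Proposition 4], uniform origins in a convex zone need not give IFR trip lengths. For the square $[-1,1]^2$ with one central exit, the distance density on $[1,\sqrt2]$ is $x\big(\pi/2-2\arccos(1/x)\big)$. Its right derivative at $x=1$ is $-\infty$, while the survival function is positive there and has bounded derivative. The hazard rate therefore falls just beyond $x=1$.

## 5. Conclusion

With its stated cost, the single-switch theorem follows from one observation: a released vehicle incurs a positive cost, and a waiting vehicle incurs none. The hazard rate plays no role, and the optimum evacuates nobody. When waiting is charged, the theorem is false. For deterministic demand and diagrams satisfying (4), a single work inequality proves a replacement that is still easy to operate: admit the shortest trips first and hold the network at critical density.

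We have not determined the delay-optimal policy for stochastic demand, for a binding inflow cap, or for diagrams without a free-flow branch, such as $V(\rho)=1-\rho$. Proposition 3 and the capped example show that single-switch rules cannot be a general answer in the first two cases.
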